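# Smoothed Analysis of Population Protocols without Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothed population protocol model of Schwartzman and Sudo when the smoothing noise is the *only* source of randomness. Transitions are deterministic, an adaptive adversary proposes each ordered pair of agents, and with probability $p$ the proposal is replaced by a uniformly random pair. For constant $p$, a coin outside the adversary's control is known to allow leader election among $n$ agents in $n\operatorname{polylog}n$ steps with $\operatorname{polylog}n$ states.

We show that without such a coin the optimal time with $k$ states is $n^2/(pk)$, up to a factor of $O(\log^3n)$, for even $n$, $p\le1/4$ and $2\le k\le\sqrt{pn}$. Moreover, for every fixed $p<1$ and both parities of $n$, protocols with $n^{o(1)}$ states need $n^{2-o(1)}$ steps. The upper bound uses a coin-free phase clock whose rounds, for fixed $p\in(0,1)$, last at least $n$ and at most $O(n^{3/2}\log^3n)$ steps. We prove that the exponent $3/2$ is optimal among such clocks with polylogarithmically many states. Our protocols know $n$ and $p$ up to constant factors.

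## 1 Introduction

A population protocol [1] runs on $n$ anonymous agents, each of which is a state machine. In every step a scheduler selects an *initiator* and a *responder*, and these two agents update their states by a deterministic rule. In *leader election*, all agents start in the same state and must reach a configuration in which exactly one of them is, and will remain, a leader. Two states suffice to do this in $O(n^2)$ expected steps when the pairs are uniformly random. A long line of work has brought the time down to $O(n\log n)$ with slowly growing state spaces.

**Smoothed analysis.** Schwartzman and Sudo [2] asked whether such speeds survive a less ideal scheduler. In their model each interaction is uniformly random with probability $p$ and is otherwise chosen by an adaptive adversary. They elect a leader in $O(p^{-2}n\log^3n)$ steps with $O(\log^2n\cdot\log(n/p))$ states.

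**Motivation for our question.** That result uses a second source of randomness. Every interaction, including the adversarial ones, comes with a fair coin. In the appendix of [2] the coin is replaced by the initiator–responder order, but the order is then assumed to be random even when the adversary picks the pair.

Under the uniformly random scheduler coins are usually regarded as a convenience, because agents can extract *synthetic coins* from the schedule [3]. A smoothed schedule with $p=0.99$ has nearly as much entropy as a uniform one, so one might expect the same there. We therefore ask: *is the noise alone enough for fast leader election, and if not, what does it cost to give up the coin?*

**Our model and results.** We keep the scheduler of [2] and remove the coin. Transitions are deterministic, and the adversary's proposals are ordered pairs. We call such protocols *coin-free*, and we write $k$ for the number of states.

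- For even $n$, $p\le1/4$ and $k$ at most a small constant times $n$, coin-free leader election needs $\Omega(n^2/(pk))$ steps (Theorem 16).
- For $2\le k\le\sqrt{pn}$, it can be solved in $O(n^2\log^3n/(pk))$ steps, with high probability and in expectation (Theorem 13).
- For every $n$, every $p<1$ and $k$ at most a small constant times $\sqrt{(1-p)n}$, it needs $\Omega((1-p)n^2/(pk^2))$ steps (Theorem 17).
- For fixed $p\in(0,1)$ and polylogarithmic $k$, the best stretch of a coin-free phase clock with round length at least $n$ is $n^{3/2}$, up to polylogarithmic factors (Theorems 5 and 9).

Thus the coin in [2] saves a factor of almost $n$ in time. Fast protocols with deterministic transitions and polylogarithmically many states, such as [4, 5], are all fragile. An adversary controlling one percent of the steps makes them nearly as slow as the two-state protocol, and no other synthetic coin of polylogarithmic size can repair this. Even a fraction $n^{-1+\varepsilon}$ of adversarial steps forces $n^{1+\varepsilon}/\operatorname{polylog}n$ steps.

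For the main lower bound, the adversary repeats each random transition on a second pair of agents, restoring an even count in every state. We show that the noise defeats this strategy at rate only $O(pk/n^2)$. Our protocol nearly attains that rate by giving identical candidates many identical proxies, any matching pair of which can break the tie.

Our clock measures time by collecting a quantity that no schedule can create faster than one unit per step. For its optimality, we use linear programming duality to extract a similar quantity from an arbitrary coin-free clock.

We do not determine the optimal election time for $k>\sqrt{pn}$. For odd $n$, or for fixed $p>1/4$, our bounds differ by an additional factor of $k$.

### 1.1 Related Work

Under the uniformly random scheduler, constant-state leader election needs $\Omega(n^2)$ expected steps [6]. A near-quadratic bound persists up to a small multiple of $\log\log n$ states [3]. It cannot go further, since $O(\log\log n)$ states suffice for $O(n\log n)$ expected steps [7]. To our knowledge, no stronger lower bound, and no $o(n^2)$-step protocol, was known for coin-free leader election under the smoothed scheduler with fixed $p<1$. Beauquier et al. [8] study schedules with imperfect randomness, measured by Kolmogorov complexity, against an oblivious adversary.

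Duplicating an execution to prevent an election goes back to Angluin [9]. Michail and Spirakis [10] study population protocol executions in which every state that is present has high multiplicity. The slowness of interactions between rare states is central to [6]. Our adversary has to maintain symmetry online, while random steps keep interrupting its repairs.

Our algorithms reuse two known ideas. Merging equal powers of two is a standard way to count with few states; see, e.g., [11]. Spreading proxies to detect duplicates faster appears in work of Araya and Sudo [12] and of Austin et al. [13], both of which use random values and the uniformly random scheduler.

Doty [14] showed that a fixed finite-state protocol cannot delay the appearance of a state when started from a dense configuration. Aspnes [15] showed that fixed finite-state clocks stop or tick too fast within polynomial time. Condon, Kirkpatrick and Maňuch [16] bound the length of shortest producing sequences in a restricted class of reaction networks. Our clock lower bound applies to arbitrary coin-free protocols whose state space may grow with $n$, and it loses only a polynomial in $k$.

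## 2 Preliminaries

### 2.1 Population Protocols

A coin-free protocol consists of a set $Q$ of $k\ge2$ states, an initial state $s_0$, a transition function $\delta:Q^2\to Q^2$ and an output function on $Q$. We identify a configuration with its vector of state counts $C\in\mathbb N^Q$. Initially all agents are in $s_0$.

For a *transition* $\tau=(a,b)$ with $\delta(a,b)=(c,d)$, let
$$\mathrm{in}(\tau)=\mathbf 1_a+\mathbf 1_b,\qquad \mathrm{out}(\tau)=\mathbf 1_c+\mathbf 1_d,\qquad \Delta(\tau)=\mathrm{out}(\tau)-\mathrm{in}(\tau).$$
We call $a,b$ its *inputs* and $c,d$ its *products*, and we extend the notation additively to multisets of transitions. The transition is *enabled* in $C$ if $\mathrm{in}(\tau)\le C$.

Throughout, $n$ is sufficiently large and $\log$ has base 2. "With high probability" (w.h.p.) means with probability $1-O(n^{-\alpha})$, for a constant $\alpha$ that can be chosen arbitrarily large.

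### 2.2 Schedulers

The uniformly random scheduler $\Gamma_u$ picks a uniform ordered pair of distinct agents in each step. Under the smoothed scheduler $\Gamma_s$ with parameter $p>0$, a possibly randomized adversary sees the entire past and proposes an ordered pair. Then, independently with probability $p$, the step is *random* and uses a uniform ordered pair. Otherwise the step is *adversarial* and uses the proposal.

We use two estimates repeatedly:

- The next step is random and involves one of $m$ given agents with probability at most $2pm/n$.
- The next step uses one of $m$ given ordered pairs with probability at least $pm/n^2$.

As in [2], our algorithms are given $n'$ and $p'$ with $n\le n'=O(n)$ and $p\ge p'=\Omega(p)$, and we write their parameters in terms of $n$ and $p$. The lower bounds allow the protocol to depend on $n$ and $p$ arbitrarily.

### 2.3 Leader election

Each state outputs *leader* or *follower*. A configuration is *stable* if it has exactly one leader and no sequence of interactions can change any agent's output. A leader election protocol must reach a stable configuration with probability 1 against every adversary. Its *stabilization time* is the number of steps until it does so.

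### 2.4 One-way Epidemic

We use the epidemic bound of [17], as adapted to $\Gamma_s$ in [2, Section 2.4].

**Lemma 1.** *Suppose that agents hold values from a totally ordered set, that values never decrease, and that after an interaction both agents hold at least the larger of their previous values. For every constant $\alpha$ there is $t_{\rm ep}=\Theta(p^{-1}n\log n)$ such that, from any configuration and against any adversary, all agents hold at least the starting maximum after $t_{\rm ep}$ steps with probability at least $1-n^{-\alpha}$.*

### 2.5 Waiting times and concentration

If each step is a success with conditional probability at least $q$, and we stop after at most $A$ successes, then the expected number of steps is at most $A/q$. We also need the following standard fact.

**Lemma 2.** *Suppose that an execution has $O(\log n)$ consecutive stages, and that given any history the current stage ends within $B$ steps with probability at least $1/2$. Then all stages end within $O(B\log n)$ steps, w.h.p. and in expectation.*

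*Proof.* Cut time into blocks of $B$ steps. Until the last stage ends, each block ends a stage with conditional probability at least $1/2$. Compare the blocks with independent fair coins, and apply a Chernoff bound for the high-probability claim. ∎

## 3 Coin-free phase clocks for $\Gamma_s$

We use the definitions of [2]. Each agent has a variable $\mathit{hour}$, which starts at 0 and stops at a chosen limit $h_{\max}\ge1$. Let $R_s(i)$ be the first step at which all hours are at least $i$. Let $R_e(i)$ be the first step at which some hour exceeds $i$, with $R_e(-1)=0$. The *length* and *stretch* of round $i$ are
$$L(i)=\max\{0,R_e(i)-R_s(i)\},\qquad S(i)=R_e(i)-R_e(i-1).$$
A protocol is an *$(f,g)$-phase clock* if, for each $i<h_{\max}$ and each adversary, $L(i)\ge f$ and $S(i)\le g$ w.h.p. Note that $L(0)=S(0)=R_e(0)$.

### 3.1 Why existing algorithms fail

It is shown in [2] that the earlier clocks run too fast if the adversary keeps scheduling the same two agents. The clock of [2] resists this attack because it advances only after long runs of heads, which are equally unlikely whoever flips the coins.

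If heads instead means "I am the initiator", the attack works again. The adversary always proposes the same pair $(u,v)$, so $u$ sees tails with probability only $p/n$ per step. For fixed $p<1$, an hour then typically passes in $O(\log^2n)$ steps.

### 3.2 Our algorithm

Let $W=2^\lambda$ be the smallest power of two greater than $2t_{\rm ep}$. Each agent has a $\mathit{weight}\in\{0,1,2,4,\dots,W/2\}$, initially 0. Two agents of weight 0 create one unit of weight, and two agents of equal positive weight pool it. An hour ends when some agent has collected weight $W$.

```
Merge(u,v):
    if u.weight = v.weight then
        u.weight ← max{1, 2·u.weight};  v.weight ← 0

Algorithm 1 (phase clock), on interaction (u,v):
    if u.hour ≠ v.hour then
        the agent with the smaller hour adopts the larger one
        and sets its weight to 0
    else if u.hour < h_max then
        Merge(u,v)
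        if u.weight = W then  u.hour ← u.hour + 1;  u.weight ← 0
```

For this algorithm we assume $p\ge(\log^3n)/n$. Then $n\le W$, $\lambda=\Theta(\log n)$ and $W\lambda\le n^2$. We put
$$t_{\rm clk}=(n/p)^{3/2}\log^2n .$$

### 3.3 Analysis

**Lower bounding $L(i)$.** The main point is a bound that holds for every schedule.

**Lemma 3.** *We always have $S(i)\ge W$, and w.h.p. $L(i)\ge t_{\rm ep}$.*

*Proof.* The total weight of the agents in hour $i$ is 0 at step $R_e(i-1)$ and grows by at most 1 per step. It must reach $W$ before hour $i+1$ can appear. By Lemma 1, w.h.p. $R_s(i)\le R_e(i-1)+t_{\rm ep}$, and then $L(i)\ge W-t_{\rm ep}\ge t_{\rm ep}$. ∎

**Upper bounding $S(i)$.** The adversary can create and merge weight itself. We therefore track counters that its steps can only increase.

**Lemma 4.** *Suppose that every interaction applies* Merge*, starting from arbitrary weights below $W$. Against any adversary, weight $W$ appears within $O(t_{\rm clk})$ expected steps.*

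*Proof.* Stop the process when weight $W$ appears. For $0\le j\le\lambda$, let $N_j$ be the initial number of agents of weight $2^j$ plus the number of times this weight has been created so far. Each $N_j$ is nondecreasing. For $j<\lambda$, at least $N_j-2N_{j+1}$ agents currently have weight $2^j$. Define
$$m=\lceil n/\sqrt{W\lambda}\,\rceil,\qquad y_j=m2^{\lambda-j},\qquad A_j=(\lambda+1-j)\,y_j .$$
Then $m\le2n/\sqrt{W\lambda}$ and $A_j-2A_{j+1}=y_j$. We wait for $N_0\ge A_0$, then for $N_1\ge A_1$, and so on. Since $A_\lambda\ge1$, the process has stopped by the end of the last wait.

There are $\lambda+1$ possible weights. By convexity, at least $n^2/(\lambda+1)-n=\Omega(n^2/\lambda)$ ordered pairs have equal weights, so each step uses such a pair with probability $\Omega(p/\lambda)$. Such a step either creates weight 1, raising the number of agents with positive weight by one, or lowers that number by one. Hence $2A_0+n$ such steps create weight 1 at least $A_0$ times. The first wait therefore takes
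$$O(\lambda A_0/p)=O(\lambda^{3/2}n\sqrt W/p)$$
expected steps.

Now let $j<\lambda$. While $N_j\ge A_j$ and $N_{j+1}<A_{j+1}$, at least $y_j\ge2$ agents have weight $2^j$. Each step then increases $N_{j+1}$ with probability at least $py_j^2/(2n^2)$. As $A_{j+1}\le\lambda y_j/2$, this wait takes at most $\lambda n^2/(py_j)$ expected steps. The sum over $j$ is at most
$$\lambda n^2/(pm)\le\lambda^{3/2}n\sqrt W/p .$$
Both bounds are $O(t_{\rm clk})$. ∎

Between steps $R_s(i)$ and $R_e(i)$, every interaction applies Merge. Lemma 4, Markov's inequality and Lemma 2 bound this period by $O(t_{\rm clk}\log n)$ w.h.p. Together with Lemmas 1 and 3, this proves the following.

**Theorem 5.** *For $p\ge(\log^3n)/n$, Algorithm 1 is a coin-free $\big(\Omega(p^{-1}n\log n),\,O((n/p)^{3/2}\log^3n)\big)$-phase clock with $O(\log n)$ states per value of $\mathit{hour}$.*

### 3.4 The exponent 3/2 is optimal

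We now consider an arbitrary coin-free protocol with $k$ states. We first bound how fast random interactions can concentrate any quantity that is created at unit rate.

**Lemma 6.** *Let $g\ge n$ be an integer. Suppose that agents hold nonnegative real loads, initially 0. In each step a uniformly random pair changes its loads in any way that increases their sum by at most 1. With probability at least $3/4$, no load exceeds $\Lambda_0=(40g/n)^2\ln n$ in the first $g$ steps.*

*Proof.* Let $y=n^2/(40g)$ and $\theta=(y/n)^2$. For an agent $v$ with load $w_v$, put $X_v=e^{\theta w_v}-1$, and let $\Phi=\sum_vX_v$.

The function $w\mapsto e^{\theta w}-1$ is increasing and superadditive on $w\ge0$. So an interaction $(u,v)$ increases $\Phi$ by at most
$$e^\theta(1+X_u)(1+X_v)-1-X_u-X_v\le2\theta(1+X_u+X_v)+2X_uX_v .$$
While $\Phi\le y$, the expected increase is at most
$$2\theta\left(1+\frac{2y}n\right)+\frac{2y^2}{n(n-1)}\le10\theta .$$
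Stop when $\Phi>y$ or after $g$ steps. The stopped value has expectation at most $10\theta g=y/4$. So with probability at least $3/4$ we have $\Phi\le y$ throughout, and then every load is at most $\theta^{-1}\ln(1+y)\le\Lambda_0$. ∎

Let $s_0\in A\subseteq Q$ and $s\notin A$. A *recipe for $s$ over $A$* is a nonnegative real vector $(x_\tau)_{\tau\in A^2}$ such that $z=\sum_\tau x_\tau\Delta(\tau)$ satisfies
$$z(s)\ge1\qquad\text{and}\qquad z(a)\ge0\ \text{ for all }a\ne s_0 .$$
Its *cost* is $\sum_\tau x_\tau$. Thus a recipe is a fractional way to produce $s$ while using up only initial agents. Put $\Lambda=k\Lambda_0$.

**Lemma 7.** *Let $H\subseteq Q\setminus\{s_0\}$. Suppose that under $\Gamma_u$ a state of $H$ appears within $g\ge n$ steps with probability greater than $1/4$. Then there are distinct states $s_0,s_1,\dots,s_m$, with $s_m\in H$, such that each $s_j$ with $j\ge1$ has a recipe over $\{s_0,\dots,s_{j-1}\}$ of cost at most $\Lambda$.*

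*Proof.* Start with $A=\{s_0\}$. As long as some state outside $A$ has a recipe over $A$ of cost at most $\Lambda$, add it to $A$. It suffices to show that the final set $A$ meets $H$.

Fix $s\notin A$. Finding a cheapest recipe for $s$ is a linear program. Its dual maximizes $w(s)$ subject to
$$w\in\mathbb R_{\ge0}^Q,\qquad w(s_0)=0,\qquad\langle w,\Delta(\tau)\rangle\le1\quad\text{for all }\tau\in A^2. \tag{1}$$
The dual is feasible, since $w=0$ satisfies (1). The primal is infeasible or has value greater than $\Lambda$. By duality, some solution $w_s$ of (1) has $w_s(s)>\Lambda$. The vector $w=\frac1k\sum_{s\notin A}w_s$ also satisfies (1), and $w(s)>\Lambda_0$ for every $s\notin A$.

Run the protocol under $\Gamma_u$, giving an agent in state $a$ the load $w(a)$. Freeze all loads once a state outside $A$ has appeared. By (1), Lemma 6 applies. So with probability at least $3/4$, only states of $A$ appear in the first $g$ steps. Hence $A$ meets $H$. ∎

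Next we round the recipes to a schedule that the adversary can execute despite the noise.

**Lemma 8.** *Let $s_0,\dots,s_m$ be as in Lemma 7, let $p<1$, and let $t=\lceil16k^4\Lambda/(1-p)\rceil$. If $t\le n/(32k^4)$, then some adversary makes $s_m$ appear within $t$ steps of $\Gamma_s$ with probability at least $1/2$.*

*Proof.* Let $B=4k^3$, and let $x$ be the recipe for $s_j$. For each $\tau$ and each integer $1\le i\le Bx_\tau$, place a copy of $\tau$ at position $i/x_\tau\in(0,B]$. Sorting by position, with ties broken arbitrarily, gives a list $\sigma_j$ of length at most $B\Lambda$.

Consider a contiguous block of $\sigma_j$ whose first and last positions are $\xi$ and $\xi'$. The number of copies of $\tau$ in the block is within 1 of $(\xi'-\xi)x_\tau$. There are at most $k^2$ transitions, and each changes a count by at most 2. By the definition of a recipe, the block therefore lowers the count of any state other than $s_0$ by at most $2k^2$. Similarly, the whole list $\sigma_j$ raises the count of $s_j$ by at least $B-2k^2$.

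Let $\sigma=\sigma_1\cdots\sigma_m$. It has length at most $4k^4\Lambda$. Any contiguous block of $\sigma$ lowers the count of any state other than $s_0$ by at most $2k^3$.

The adversary proposes the first unexecuted entry of $\sigma$ if it is enabled, and an arbitrary pair otherwise. Call a random step *harmful* if a participant is in a state of count at most $B$. At most $kB$ agents are in such states. So the first $t$ steps contain a harmful step with probability at most $8k^4t/n\le1/4$.

We claim that within these $t$ steps, until a harmful step occurs, $s_0$ has count at least 2, and so does every $s_j$ whose list is complete. The claim implies that the next entry of $\sigma$ is enabled, so we can argue by induction on time. The count of $s_0$ is at least $n-2t\ge2$. For $j\ge1$ there are two cases.

- Some random step has involved an agent in state $s_j$. Just after the last such step, the count was at least $B-1$. It is now at least $B-1-2k^3\ge2$.
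- No random step has done so. The count was at least $B-2k^2$ when $\sigma_j$ was completed. It is now at least $B-2k^2-2k^3\ge2$.

Finally, the expected time until $|\sigma|$ adversarial steps have occurred is at most $t/4$. By Markov's inequality, this time exceeds $t$ with probability at most $1/4$. Thus with probability at least $1/2$, all of $\sigma$ is executed within $t$ steps and $s_m$ is present. ∎

**Theorem 9.** *For $p<1$, every coin-free $(f,g)$-phase clock for $\Gamma_s$ with $k$ states and $f\ge n$ satisfies*
$$g=\Omega\!\left(\frac{\sqrt{1-p}\;n^{3/2}}{k^{9/2}\sqrt{\log n}}\right).$$

*Proof.* Since $L(0)=S(0)$, we may take $g$ to be an integer with $g\ge n$. Let $H$ be the set of states with positive hour. An adversary that proposes uniform pairs turns $\Gamma_s$ into $\Gamma_u$, so Lemma 7 applies.

If $t\le n/(32k^4)$, then Lemma 8 gives an adversary for which $L(0)<n$ with probability at least $1/2$, a contradiction. Hence
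$$\frac n{32k^4}<t=O\!\left(\frac{k^5g^2\log n}{(1-p)n^2}\right),$$
and the bound follows. ∎

## 4 Leader election

### 4.1 Our algorithm

Assume $p\ge(\log^3n)/n$, and let $K\le n/6$ be a power of two. The protocol runs in *epochs* $0,\dots,e_{\max}$, where $e_{\max}=\lceil\log n\rceil+1$.

Each candidate starts an epoch with a *token* labelled 1. A token labelled $i<K$ splits into tokens labelled $2i$ and $2i+1$, so one candidate never produces a label twice. When two tokens with the same label meet, we have a *collision*, and the initiator becomes a *winner*.

The adversary can cause collisions on many labels, so there may be more winners than candidates. We therefore spread the largest label that has collided and keep only its winners. The weights of Section 3 give this label time to reach every agent. The surviving winners are the candidates of the next epoch.

Each agent stores $\mathit{epoch}$ and $\mathit{best}\in\{0,\dots,2K-1\}$.

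- If $\mathit{best}=0$, the agent is *searching*. It stores a $\mathit{label}\in\{0,\dots,2K-1\}$, where label 0 means that it is *free* and holds no token.
- If $\mathit{best}>0$, the agent is *waiting*. It stores a $\mathit{winner}$ bit and a $\mathit{weight}$ instead.

This makes $O(K\log^2n)$ states. Initially all agents are searching in epoch 0 with label 1. The leaders are the waiting winners and the searching agents with a label in $\{1,2,4,\dots,K\}$.

```
Enter(x,e):
    x becomes searching in epoch e,
    with label 1 if it was a waiting winner, and label 0 otherwise

Algorithm 2 (leader election), on interaction (u,v):
 1  if u.epoch ≠ v.epoch then
        Enter(the agent with the smaller epoch, the larger epoch)
 2  if u.best ≠ v.best then
        the agent with the smaller best adopts the larger one
        and sets winner ← false, weight ← 0
 3  if u.best > 0 then
        Merge(u,v)
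        if u.weight = W then Enter(u, u.epoch + 1)
 4  else if u.label = v.label = i > 0 then
        if u.epoch = e_max then v.label ← 0          // slow backup
        else                                         // collision
            both agents set best ← i, weight ← 0
            u.winner ← true;  v.winner ← false
 5  else if u.epoch < e_max, u.label = i ∈ [1,K) and v.label = 0 then
        u.label ← 2i;  v.label ← 2i + 1
```

The pair $(\mathit{epoch},\mathit{best})$, ordered lexicographically, satisfies the hypothesis of Lemma 1.

### 4.2 Analysis

A *root* of epoch $e$ is an agent that enters that epoch with label 1. Let $r_e$ be the total number of such roots, so $r_0=n$. Note that epoch $e+1$ can appear only after a collision in epoch $e$.

**Lemma 10.** *The following hold in every execution.*

1. *For each label $i$, at most $r_e/2$ collisions on $i$ occur in epoch $e$.*
2. *If all agents are in epoch $e$, then $r_e\ge1$. If in addition $r_e=1$, the configuration is stable.*

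*Proof.* Creating a token labelled $i\ge2$ consumes a token labelled $\lfloor i/2\rfloor$. By induction, each label is created at most $r_e$ times in epoch $e$. A collision consumes two tokens, which proves the first claim.

Suppose that all agents are in epoch $e\ge1$. Take a winner of a collision with the largest label that collided in epoch $e-1$. Line 2 never cleared its winner bit in that epoch. It therefore entered epoch $e$ as a root.

If $r_e=1$, no two tokens of epoch $e$ ever have the same label, so the only remaining state changes are splits. The root always holds a power of two. Any other agent is free or holds a label with an odd factor greater than 1. Hence the root is the only leader, and no output can change. ∎

**Lemma 11.** *Consider any history in which the largest epoch is $e<e_{\max}$. With probability at least $1/2$, within $O(n^2/(pK)+t_{\rm clk})$ further steps either epoch $e+1$ appears or the configuration is stable.*

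*Proof.* We stop as soon as either event occurs. After $t_{\rm ep}$ steps, w.h.p. all agents are in epoch $e$. By Lemma 10 we may then assume $r_e\ge2$.

Suppose that no collision has yet occurred in epoch $e$. Until one does, all agents are searching and tokens change only by splitting. While at least $n/2$ agents are free, a given token with label below $K$ splits in each step with probability at least $p/(2n)$.

Define the depth of a token labelled $i$ as $\lfloor\log i\rfloor$. As long as the minimum depth is below $\log K$ and the conditions above persist, a union bound shows that it increases within $O(p^{-1}n\log n)$ steps w.h.p. So within $O(p^{-1}n\log^2n)=O(t_{\rm clk})$ steps, w.h.p. either a collision occurs or one of the following holds.

- All tokens have labels in $[K,2K)$. Then each of these $K$ labels is held by $r_e\ge2$ agents.
- More than $n/2$ agents hold tokens. As there are fewer than $2K$ labels, at least $n/2-2K\ge K$ pairs have equal labels.

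Either condition persists until a collision. Each step is then a collision with probability at least $pK/n^2$, so one occurs within $n^2/(pK)$ expected steps.

Once a collision has occurred, w.h.p. all agents are waiting after $t_{\rm ep}$ steps. No new value of $\mathit{best}$ arises after that, and w.h.p. all agents agree on $\mathit{best}$ after another $t_{\rm ep}$ steps. From then on every interaction only applies Merge. By Lemma 4, epoch $e+1$ appears within $O(t_{\rm clk})$ expected steps.

Apply Markov's inequality to each of the two expected waiting times, with error probability $1/8$ each. The remaining error probabilities sum to $o(1)$. ∎

**Lemma 12.** *W.h.p., epoch $e_{\max}$ never appears.*

*Proof.* Consider the first collision in an epoch $e<e_{\max}$. At that moment $e$ is the largest epoch, and the total weight in it is 0. This weight grows by at most 1 per step. Since $W>2t_{\rm ep}$, epoch $e+1$ does not appear in the next $2t_{\rm ep}$ steps.

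Apply Lemma 1 twice. With probability at least $1-2n^{-\alpha}$, all agents are waiting in epoch $e$ after $t_{\rm ep}$ steps, and they all have the same $\mathit{best}=i$ after $2t_{\rm ep}$ steps. In that case only winners of collisions on label $i$ can become roots of epoch $e+1$. By Lemma 10, $r_{e+1}\le r_e/2$.

By a union bound, w.h.p. this holds for every epoch that has a collision. Then $r_{e_{\max}-1}\le n/2^{\lceil\log n\rceil}\le1$, so epoch $e_{\max}-1$ has no collision. ∎

**Theorem 13.** *For every $2\le k\le\sqrt{pn}$, there is a coin-free leader election protocol for $\Gamma_s$ with at most $k$ states whose stabilization time is $O(n^2\log^3n/(pk))$, w.h.p. and in expectation.*

*Proof.* The two-state protocol, in which one of two meeting leaders becomes a follower, takes at most $\sum_{r\ge2}n^2/(pr(r-1))=n^2/p$ expected steps from any configuration with a leader. It therefore takes $O(n^2\log n/p)$ steps w.h.p. This settles the case $k=O(\log^2n)$.

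Otherwise $p\ge k^2/n\ge(\log^3n)/n$, and we run Algorithm 2 with $K=\Theta(k/\log^2n)$. By Lemmas 2 and 11, it stabilizes or reaches epoch $e_{\max}$ within
$$O\!\left(\Big(\frac{n^2}{pK}+t_{\rm clk}\Big)\log n\right)=O\!\left(\Big(\frac{n^2}{pk}+\Big(\frac np\Big)^{3/2}\Big)\log^3n\right)$$
steps, w.h.p. and in expectation. The first term dominates because $k\le\sqrt{pn}$.

If epoch $e_{\max}$ appears, all agents join it in $O(t_{\rm ep})$ expected steps. It has a root by Lemma 10, and line 4 runs the two-state protocol on its roots. So the execution stabilizes with probability 1, after $O(n^2/p)$ further expected steps. By Lemma 12, this case affects neither bound. ∎

### 4.3 A matching lower bound

Fix any coin-free protocol with $k\le n/6$ states, where $n$ is even and $p\le1/4$.

**The adversary.** It keeps a multiset $D$ of *debts*, which are transitions it still has to repeat. It also keeps a vector $F\in\mathbb N^Q$, counting spare pairs of agents, such that the current configuration is
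$$C=2F+\mathrm{in}(D)+\mathrm{out}(D). \tag{2}$$
Initially $D$ is empty and $F=\frac n2\mathbf 1_{s_0}$. When a transition $\tau$ is executed, either of the following updates preserves (2).

- *Opening a debt*, allowed if $\mathrm{in}(\tau)\le F$: add $\tau$ to $D$ and subtract $\mathrm{in}(\tau)$ from $F$.
- *Repaying a debt*, allowed if $\tau\in D$: remove one copy of $\tau$ from $D$ and add $\mathrm{out}(\tau)$ to $F$.

By (2), every debt is enabled. Call a state $a$ *exhausted* if $F(a)=0$. Call a debt *urgent* if one of its inputs or products is exhausted.

If $D$ is nonempty, the adversary proposes to repay a debt, choosing an urgent one whenever possible. If $D$ is empty, it proposes to open $(a,a)$ for a state with $F(a)\ge n/(2k)\ge3$. A random step opens a debt if this is allowed. If it is not allowed, the adversary *fails*.

**Lemma 14.** *Until the adversary fails, the configuration is not stable.*

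*Proof.* Repaying all debts leads to a configuration in which every count is even. That configuration has an even number of leaders. ∎

**Bounding the urgent debts.** Let $q=|D|$, and let $U$ be the number of urgent debts. Let $Z$ be the number of exhausted states that are not a product of any debt. After a failure we set all three to 0. A subscript $t$ denotes the value after $t$ steps.

**Lemma 15.** *For all $t$ we have $\mathbb E[2^{q_t}]\le16$. For all $T$ we have $\sum_{t<T}\mathbb E[U_t]=O(k+pkT/n)$.*

*Proof.* If $q\ge1$, a step multiplies $2^q$ in expectation by at most $(1-p)/2+2p\le7/8$. If $q=0$, the next value of $2^q$ is at most 2. Thus $\mathbb E[2^{q_{t+1}}]\le\frac78\mathbb E[2^{q_t}]+2$, which gives the first claim. In particular, every fixed moment of $q_t$ is $O(1)$.

For the second claim we use the potential
$$\Phi=U(U+1)+2Z .$$
Call a step a *drop* if it makes some state newly exhausted. A drop must be a random step with a participant in a state $a$ such that $F(a)\le2$. By (2), at most $4k+4q$ agents are in such states. So a drop has probability at most $8p(k+q)/n$. It increases $\Phi$ by at most $(q+1)(q+2)+4$.

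A step that is not a drop makes no old debt urgent. It also does not increase $Z$. Indeed, a state can cease to be a product of a debt only through a repayment, and that repayment leaves it non-exhausted. A failure does not increase $\Phi$. For the remaining steps that are not drops, we distinguish two cases.

- *$U\ge1$.* An adversarial step repays an urgent debt and lowers $\Phi$ by at least $2U$. A random step raises $U$ by at most 1, and so raises $\Phi$ by at most $2U+2\le4U$. These steps contribute at most $-2U(1-p)+4Up\le-U/2$ to the expected change.
- *$U=0$.* The potential can rise only if the step opens an urgent debt. The inputs of this debt are not exhausted, since there is no drop. So one of its products $c$ was already exhausted. As $U=0$, the state $c$ was not a product of any earlier debt. Hence $Z$ falls by at least 1 while $U$ becomes 1, and $\Phi$ does not rise.

Adding the contribution of the drops and using the moment bounds, we get
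$$\mathbb E[\Phi_{t+1}-\Phi_t]\le-\tfrac12\mathbb E[U_t]+O(pk/n).$$
Sum over $t<T$, and use $\Phi_0\le2k$ and $\Phi_T\ge0$. ∎

**Theorem 16.** *There is a constant $c>0$ with the following property. Let $n$ be even, $0<p\le1/4$ and $k\le cn$. For every coin-free leader election protocol with $k$ states, some adversary makes the stabilization time exceed $cn^2/(pk)$ with probability at least $1/2$.*

*Proof.* Let $d=\mathrm{in}(D)+\mathrm{out}(D)$. Its entries sum to $4q$. A random step can cause a failure in only two ways.

First, a participant may be in an exhausted state. By (2), at most $4U$ agents are in exhausted states. So this has probability at most $8pU/n$.

Second, both participants may be in the same state $a$ with $F(a)=1$. The number of such ordered pairs is at most
$$\sum_a(2+d(a))^2\le8k+32q^2 .$$

By Lemma 15, the probability of a failure in the first $T$ steps is at most
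$$\sum_{t<T}\left(\frac{8p\,\mathbb E[U_t]}n+\frac{p\,(8k+32\,\mathbb E[q_t^2])}{n(n-1)}\right)=O\!\left(\frac{pk}n+\frac{pkT}{n^2}\right).$$
For $T=\lfloor cn^2/(pk)\rfloor$ and sufficiently small $c$, this is at most $1/2$. Lemma 14 completes the proof. ∎

## Appendix A. Any population size and any $p<1$

When $p$ is close to 1, the adversary cannot repeat every random step. When $n$ is odd, it cannot make all counts even. We handle both cases by asking only that it avoid counts equal to 1. Assume $2\le k\le n/6$.

The adversary keeps a multiset $D$ of debts, initially empty, with $\mathrm{in}(D)\le C$. Let
$$R=C-\mathrm{in}(D),\qquad Y=R+\mathrm{out}(D).$$
Thus $R$ counts the agents not reserved for debts, and $Y$ is the configuration reached by repaying all debts. We maintain the invariant that *no entry of $Y$ equals 1*. Then $Y$ does not have exactly one leader, so $C$ is not stable.

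Call an agent *scarce* if its state $a$ has $R(a)\le5$. Let $Z$ now denote the number of zero entries of $Y$.

If $D$ is nonempty, the adversary proposes a debt. An adversarial step removes that debt from $D$ and leaves $Y$ unchanged. If $D$ is empty, the adversary proposes $(a,a)$ for a state of count at least $n/k\ge6$. Every step that is not a repayment, with transition $\tau$, is handled as follows.

1. *Neither participant is scarce.* If $Y+\Delta(\tau)$ has no entry 1, add no debt. Otherwise add one copy of $\tau$ to $D$, so that $Y$ becomes $Y+2\Delta(\tau)$.

   At most four unreserved agents are used, so the entries of the inputs stay at least 2 in both $R$ and $Y$. An entry 1 in $Y+\Delta(\tau)$ must belong to a product whose entry in $Y$ was 0, and the debt raises it to 2. Thus the invariant holds and $|D|+Z$ does not increase.

2. *Exactly one participant is scarce, and $D$ is empty.* Here $C=R=Y$, so the scarce participant's state $a$ has $C(a)\in\{2,3,4,5\}$. Let $j=3$ if $C(a)=3$, and $j=2$ otherwise. Add $j-1$ copies of $\tau$ to $D$.

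   The new $Y$ is the sum of $C-j\,\mathrm{in}(\tau)$ and $j\,\mathrm{out}(\tau)$. Both vectors are nonnegative and have no entry 1, so the invariant holds. Only $a$ can become a new zero entry, so $|D|+Z$ increases by at most 3.

3. *In all other cases* the adversary fails.

**Theorem 17.** *There is a constant $c>0$ with the following property. Let $0<p<1$ and $2\le k\le c\sqrt{(1-p)n}$. For every coin-free leader election protocol with $k$ states, some adversary makes the stabilization time exceed $c(1-p)n^2/(pk^2)$ with probability at least $1/2$.*

*Proof.* For small $c$, the hypothesis implies $k\le n/6$. Consider the first $T$ steps, stopping at a failure.

When $D$ becomes nonempty we have $|D|+Z\le k+2$, and this sum does not increase while $D$ stays nonempty. Hence there are always at most $5k+2|D|\le9k$ scarce agents. Steps of type 2 are random, so their expected number is at most $18pkT/n$.

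The sum $|D|+Z$ starts below $k$. It falls by 1 at each repayment, and it rises only at steps of type 2, by at most 3. So the expected number of repayments is at most $k+54pkT/n$. A step that starts with $D$ nonempty is a repayment with probability $1-p$. The expected number of steps that start with $D$ nonempty is therefore at most $(k+54pkT/n)/(1-p)$.

A failure is a random step that involves two scarce agents, or one scarce agent while $D$ is nonempty. Its probability is at most
$$\frac{81pk^2T}{n(n-1)}+\frac{18pk}n\cdot\frac{k+54pkT/n}{1-p}=O\!\left(\frac{pk^2(n+T)}{(1-p)n^2}\right).$$
For $T=\lfloor c(1-p)n^2/(pk^2)\rfloor$ and sufficiently small $c$, this is at most $1/2$. Until a failure, the invariant shows that the configuration is not stable. ∎
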